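\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Pathwise convergence under aggregate shocks]{Pathwise convergence under aggregate shocks in a mean field model of capacities with entry and exit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a competitive market in which small producers build plants of one technology, choose which ones to run, and close them irreversibly. Plants fail at a constant rate, possibly zero, have a finite maximal life, and have costs which are nondecreasing in age. Demand and costs are subject to arbitrary bounded aggregate shocks. We assume that the price is a nonincreasing Lipschitz function of output and that the installation cost is strongly convex. We prove that, for every discount rate, the prices and installation rates of two equilibria with different initial age distributions merge exponentially fast, almost surely and with explicit deterministic constants. There is therefore a single long-run regime of prices and installations. If the shocks are stationary, so is this regime, and a constant subsidy can give its mean installation rate any feasible value. The constant failure rate is necessary: for every other continuous survival curve with finite maximal life, and every discount rate, there are periodic demand and installation costs for which equilibria never merge.
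\end{abstract}

\maketitle

\section{Introduction}

The plants which are built to decarbonize electricity grow old. Their maintenance becomes more expensive, their support contracts expire, and their owners eventually close them. A wave of installations thus comes back, one lifetime later, as a wave of closures and replacements. Meanwhile demand, weather and costs move at random. A regulator who sets a long-term target needs to know whether the market ends up depending only on the policy and on these shocks, or whether it keeps a memory of the fleet it started from.

Alasseur, Basei, Bertucci and Cecchin \cite{ABBC} proposed a mean field model of competitive investment in renewable capacity, in which each new plant lowers the price received by the others. With a fixed reserve, they proved that capacity converges to a stationary state at least at the rate $\delta$ at which plants fail, and they computed the subsidy which places this state on a target. Their model is deterministic and their plants do not age, so that the master equation is an ordinary differential equation. Heterogeneous producers and common noise have since been added on a finite horizon \cite{HLS,CW}. Mean field games (MFG) of entry and exit on electricity markets are studied, also on a finite horizon, in \cite{ADT}, with ageing plants in \cite{BDT}, and with common noise in \cite{DLT}.

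When plants age, the state of the market is a distribution, and its long-time behaviour is a classical problem of vintage capital theory. Replacement waves are known to arise and, without frictions, they can last forever \cite{BR,BGL}. Caballero and Hammour \cite{CH} study a model close to ours under deterministic fluctuations of demand. Faggian, Gozzi and Kort \cite{FGK} construct the stationary age distributions of a deterministic model and give sufficient conditions for their stability. Under aggregate shocks, the long run of a competitive industry was described by Lucas and Prescott \cite{LP}, for a one-dimensional state.

The main obstacle in higher dimension is discounting. With a discount rate $r$, the usual monotonicity argument controls the difference of two equilibria only in $L^2(e^{-rt}dt)$, which allows it to grow. General stability theorems therefore ask that $r$ be small compared with the curvature of the problem \cite{BM}, and some such restriction is unavoidable \cite{BoM}. In MFG theory, see \cite{CP} for the monotone case, \cite{Ho} for discounted potential games without common noise, and \cite{BJ,LT} for long finite horizons with common noise. These results concern controlled diffusions and do not cover entry, exit and ageing.

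In this paper we allow any discount rate and any bounded aggregate shocks, which need not be Markovian, stationary or small. Plants fail at a constant rate $\delta\ge0$, live at most $T$ years, and have costs which are nondecreasing in age. The price is a nonincreasing $L$-Lipschitz function of output, and the installation cost is $1/\lambda$-strongly convex. Our main result, Theorem \ref{thm:main}, states that the prices of two equilibria whose initial fleets are at distance $d$ satisfy, almost surely and for almost every $t$,
\[
|p_t-p'_t|\le L\,d\,e^{-\delta t}\,\theta^{\lfloor t/T\rfloor},\qquad\text{with}\quad \theta\le 1-e^{-\lambda LT^2}.
\]
A similar bound holds for installation rates and, under a nondegeneracy condition, for the whole age distribution. The rate $\delta$ of \cite{ABBC} thus survives ageing, exit and noise, and convergence remains exponential when $\delta=0$. We deduce that there is one long-run regime of prices and installations (Theorem \ref{thm:stat}), and we describe the effect of a subsidy on it (Proposition \ref{prop:sub}). We then show that, among continuous survival curves with finite maximal life, those with a constant failure rate are the only ones for which equilibria always merge (Theorem \ref{thm:sharp}). To our knowledge, global convergence under aggregate shocks with no restriction on the discount rate was not known for a model of this kind. We treat a single technology. Other producers enter only through the residual demand, so the dynamic reserve of \cite[Section 3]{ABBC} is not covered.

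Mathematically, the idea is to number the plants in their order of construction. The profit then becomes a sum of concave functions of differences of such numbers. This structure is the $L^\natural$-concavity of discrete convex analysis \cite{Mu}, which is used in discrete-time inventory theory to bound the sensitivity of optimal orders \cite{Zi,CPP}. It is also the contraction property of nonlinear Dirichlet forms \cite{CG}. It yields a maximum principle. Applying it only to the plants built after a given date, we obtain a pathwise Harnack inequality, and then a decay of oscillation as in elliptic theory. Since the noise is arbitrary, we work with equilibrium paths rather than with the master equation.

Section \ref{sec:model} presents the model and proves convergence. Section \ref{sec:sharp} deals with failure rates which depend on age.

\section{Capacity development with ageing plants and aggregate shocks}\label{sec:model}

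\subsection{The model}
We fix a discount rate $r>0$, a failure rate $\delta\ge0$, a maximal life $T\in(0,\infty)$ and a maximal installation rate $\bar x>0$. We write
\[
\rho=r+\delta,\qquad \gamma=r+2\delta .
\]
Aggregate shocks are described by a filtration $(\F_t)_{t\in\R}$ satisfying the usual conditions. All processes and random fields are progressively measurable, and ``a.e.'' refers to $dt\otimes d\mathbb P$. The data are four random fields $P,C,c,\kappa$, bounded by a deterministic constant. Throughout this section we assume the following, for some constants $L,\lambda>0$.
\begin{itemize}
\item[(H1)] The inverse demand $P_t:[0,\bar xT]\to\R$ is nonincreasing and $L$-Lipschitz.
\item[(H2)] The installation cost $C_t:[0,\bar x]\to\R$ is Lipschitz uniformly in $(t,\omega)$, $C_t(0)=0$, and $C_t(x)-x^2/(2\lambda)$ is convex.
\item[(H3)] The cost $c_t(a)$ of running a unit of age $a\in[0,T]$ and the cost $\kappa_t(a)$ of keeping it in service are nondecreasing and right-continuous in $a$.
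\end{itemize}
Costs are net of subsidies and may be negative. For instance, (H3) allows a premium paid during the first years of operation, and it allows random technical progress which makes later plants cheaper to run.

A representative producer starts at a date $s$. He chooses an installation rate $X_t\in[0,\bar x]$, the capacity in service $K_t$ and the running capacity $Q_t$. His \emph{initial fleet} is a deterministic function $X:[s-T,s)\to[0,\bar x]$, meaning that he owns a density $e^{-\delta a}X_{s-a}$ of plants of age $a$. Set
\begin{equation}\label{ranks}
I_t=\int_s^te^{\delta u}X_u\,du\quad(t\ge s-T),\qquad D_t=I_t-e^{\delta t}K_t,\quad R_t=I_t-e^{\delta t}Q_t\quad (t\ge s).
\end{equation}
We give the \emph{rank} $I_t$ to the plants built at date $t$. Because of failures, an interval of ranks of length $\ell$ represents a capacity $e^{-\delta t}\ell$ at date $t$.

The producer idles and closes his oldest plants first. The ranks in service are then $(D_t,I_t]$, and the running ones are $(R_t,I_t]$. Closure is irreversible, and it is compulsory at age $T$. Hence
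\begin{equation}\label{constraints}
I_{t-T}\le D_t\le R_t\le I_t\ \text{ a.e.},\qquad D_t\le D_{t'}\ \text{ for almost every $(t,t',\omega)$ with }t<t'.
\end{equation}
A \emph{plan} is a triple $(X,Q,K)$ satisfying \eqref{constraints}. We identify it with $Z=(I,R,D)$, and operations on plans are performed on each coordinate of $Z$.

The running ranks of age at least $a$ have length $(I_{t-a}-R_t)^+$. The total cost of operation at date $t$ is therefore $e^{-\delta t}\Gamma_t(Z)$, where
\begin{equation}\label{Gamma}
\begin{split}
\Gamma_t(Z)={}&c_t(0)(I_t-R_t)+\int_{(0,T]}(I_{t-a}-R_t)^+\,c_t(da)\\
&+\kappa_t(0)(I_t-D_t)+\int_{(0,T]}(I_{t-a}-D_t)^+\,\kappa_t(da).
\end{split}
\end{equation}
Any other way of achieving the same $(X,Q,K)$ uses at least as many plants above each age, so by (H3) nothing is lost by starting with the oldest. Given a bounded price process $p$, the reward is
\begin{equation}\label{J}
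J_s(Z;p)=\E\int_s^\infty\Big(e^{-\rho t}\big[p_t(I_t-R_t)-\Gamma_t(Z)\big]-e^{-rt}C_t(X_t)\Big)dt .
\end{equation}
The integrand is bounded by a constant times $e^{-rt}$, since $I_t-I_{t-T}\le\bar xTe^{\delta t}$.

\medskip
\textbf{Competitive equilibrium.}
A plan is \emph{optimal for $p$} if it maximizes \eqref{J} among the plans with the same starting date and initial fleet. It is an \emph{equilibrium} if it is optimal for the price $p_t=P_t(Q_t)$ which it generates.

The producer's problem in \cite{ABBC} corresponds to deterministic data, $T=\infty$, $\kappa=0$, $c$ independent of age and $C(x)=\alpha x+x^2/(2\lambda)$, with no constraint on $x$. There the price depends on the installed capacity, which equals the running capacity as long as the price exceeds $c$.

Existence follows from the surplus maximization argument of \cite{LP}.

\begin{prop}\label{prop:exist}
There is an equilibrium for every starting date and every initial fleet.
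\end{prop}

\begin{proof}
Let $W(Z)$ be obtained from \eqref{J} by replacing the revenue $e^{-rt}p_tQ_t$ with $e^{-rt}\int_0^{Q_t}P_t(q)dq$. The plans $(X,Q,K)$ form a nonempty bounded convex subset of $L^2(e^{-rt}dt\otimes d\mathbb P)$, on which $W$ is concave. Passing to subsequences which converge a.e., we see that this set is closed and that $W$ is continuous. So $W$ is weakly upper semicontinuous and has a maximizer $Z$.

Let $p_t=P_t(Q_t)$, let $Z'$ be another plan and set $Z^\epsilon=Z+\epsilon(Z'-Z)$. By (H1) and the concavity of $J_s(\cdot\,;p)$,
\[
0\ge W(Z^\epsilon)-W(Z)\ge J_s(Z^\epsilon;p)-J_s(Z;p)-O(\epsilon^2)\ge\epsilon\big(J_s(Z';p)-J_s(Z;p)\big)-O(\epsilon^2).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $Z$ is optimal for $p$.
\end{proof}

\subsection{Two properties of optimal plans}
The first lemma expresses that two producers who both act optimally cannot gain by exchanging parts of their plans.

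\begin{lem}\label{lem:exchange}
Let $Z,Z'$ start at date $s$, possibly from different fleets, and be optimal for the prices $p,p'$. Set $w=I-I'$. Let $f:\R\to\R$ be an $\F_s$-measurable random function which is nondecreasing and $1$-Lipschitz, with $f(w_t)=0$ for $t\in[s-T,s]$. Then
\begin{equation}\label{exchange}
\frac1\lambda\,\E\int_s^\infty e^{-\gamma t}\Big|\frac d{dt}f(w_t)\Big|^2dt\le\E\int_s^\infty e^{-\rho t}(p_t-p'_t)\big(f(w_t)-f(R_t-R'_t)\big)dt .
\end{equation}
\end{lem}

\begin{proof}
For $\epsilon\in(0,1]$ define
\[
\widetilde Z=Z-\epsilon f(Z-Z'),\qquad \widetilde Z'=Z'+\epsilon f(Z-Z').
\]
The initial fleets are unchanged. Let $\xi$ be the difference of two coordinates of $Z$, taken at any two dates, and let $\xi'$ be the same difference for $Z'$. Since $f$ is nondecreasing and $1$-Lipschitz, the corresponding differences for $\widetilde Z$ and $\widetilde Z'$ are
\[
(1-\eta)\xi+\eta\xi'\quad\text{and}\quad\eta\xi+(1-\eta)\xi',\qquad\text{for some }\eta\in[0,1].
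\]
Each constraint in \eqref{constraints} asks that such a difference lie in a given interval, and so does the constraint $0\le X\le\bar x$ in its integrated form. Hence $\widetilde Z$ and $\widetilde Z'$ are plans. By (H3), $\Gamma_t$ is a positive combination of convex functions of such differences, so
\[
\Gamma_t(\widetilde Z)+\Gamma_t(\widetilde Z')\le\Gamma_t(Z)+\Gamma_t(Z').
\]

Next, $\frac d{dt}f(w_t)=\eta_t\dot w_t$ with $\eta_t\in[0,1]$. The new installation rates are $X-\epsilon\eta(X-X')$ and $X'+\epsilon\eta(X-X')$. By (H2), the sum of the two installation costs decreases by at least
\[
\frac{\epsilon\eta_t(1-\epsilon\eta_t)}{\lambda}|X_t-X'_t|^2\ge\frac{\epsilon(1-\epsilon)}\lambda e^{-2\delta t}\Big|\frac d{dt}f(w_t)\Big|^2 .
\]
Call $\mathcal L$ and $\mathcal R$ the left and right sides of \eqref{exchange}. The sum of the revenues changes by $-\epsilon\mathcal R$. We have shown, without using optimality, that
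\begin{equation}\label{gain}
J_s(\widetilde Z;p)+J_s(\widetilde Z';p')\ge J_s(Z;p)+J_s(Z';p')+\epsilon(1-\epsilon)\mathcal L-\epsilon\mathcal R .
\end{equation}
Optimality now gives $(1-\epsilon)\mathcal L\le\mathcal R$, and we let $\epsilon\to0$.
\end{proof}

For $\tau\ge s$, the plants built after $\tau$ are described by $(Z-I_\tau)^+$. This is a plan starting at $\tau$ with an empty fleet. We call it the \emph{$\tau$-cohort} of $Z$.

\begin{lem}\label{lem:cohort}
If $Z$ is optimal for $p$, then so is each of its cohorts.
\end{lem}

\begin{proof}
Write $Z=Z^o+Z^n$, with $Z^o=Z\wedge I_\tau$ and $Z^n=(Z-I_\tau)^+$. The part $Z^o$ equals $Z$ before $\tau$, and it is a plan which builds nothing after $\tau$. Both parts are nondecreasing functions of $Z$, so a difference of two coordinates never has opposite signs in $Z^o$ and $Z^n$. Hence $\Gamma_t(Z)=\Gamma_t(Z^o)+\Gamma_t(Z^n)$. Since $C_t(0)=0$, we get
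\[
J_s(Z;p)=J_s(Z^o;p)+J_\tau(Z^n;p).
\]
Let $Y$ be any plan starting at $\tau$ with an empty fleet, extended by zero before $\tau$. Then $Z^o+Y$ is a plan. The positive part is subadditive, so $J_s(Z^o+Y;p)\ge J_s(Z^o;p)+J_\tau(Y;p)$. The optimality of $Z$ gives $J_\tau(Y;p)\le J_\tau(Z^n;p)$.
\end{proof}

This suggests a notion of equilibrium with no starting date. An \emph{eternal equilibrium} is a triple $(X,Q,K)$ defined on $\R$, with $0\le X\le\bar x$, which satisfies \eqref{constraints} and whose cohorts are all optimal for $p_t=P_t(Q_t)$. Neither the constraints nor the cohorts depend on the origin $s$ chosen in \eqref{ranks}.

\subsection{Convergence of the competitive market}
Let $Z,Z'$ be two equilibria for the same data. Each of them is either eternal or starts no later than a date $s$. We count ranks from $s$, so that $I_s=I'_s=0$. For $t\ge s$ set
\[
w_t=I_t-I'_t,\qquad z_t=R_t-R'_t,\qquad \pi_t=e^{\delta t}(p_t-p'_t).
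\]
Since $Q_t-Q'_t=e^{-\delta t}(w_t-z_t)$, assumption (H1) gives
\begin{equation}\label{pi}
\pi_t=m_t(z_t-w_t)\qquad\text{for some }m_t\in[0,L].
\end{equation}

Fix $\tau\ge s$ and set $\hat z_t=R_t\vee I_\tau-R'_t\vee I'_\tau$. Then
\begin{equation}\label{between}
\hat z_t\text{ lies between }z_t\text{ and }w_\tau,\qquad\text{and}\qquad\hat z_t=z_t\ \text{ for }t\ge\tau+T.
\end{equation}
The second property holds because $R_t\ge I_{t-T}$ and $R'_t\ge I'_{t-T}$. Let $f$ be $\F_\tau$-measurable, nondecreasing and $1$-Lipschitz, with $f(w_\tau)=0$. Lemma \ref{lem:exchange}, applied to the two $\tau$-cohorts and to $f(w_\tau+\cdot)$, yields
\begin{equation}\label{key}
\frac1\lambda\,\E\int_\tau^\infty e^{-\gamma t}\Big|\frac d{dt}f(w_t)\Big|^2dt\le\E\int_\tau^\infty e^{-\gamma t}\,\pi_t\big(f(w_t)-f(\hat z_t)\big)dt .
\end{equation}

Let $A\le B$ be bounded and $\F_\tau$-measurable. We say that $[A,B]$ is a \emph{trap from $\tau$} if, almost surely, $w_t\in[A,B]$ for all $t\ge\tau$, and $z_t\in[A,B]$ for almost every $t\ge\tau$ such that $\pi_t\ne0$. In that case \eqref{pi} gives
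\begin{equation}\label{pibound}
-L(w_t-A)\le\pi_t\le L(B-w_t)\qquad\text{a.e. on }t\ge\tau.
\end{equation}
Traps are produced by the following maximum principle.

\begin{lem}\label{lem:max}
\textup{(a)} If $Z$ and $Z'$ both start at $s$, and if $I-I'$ takes its values in a deterministic interval $[A,B]$ on $[s-T,s]$, then $[A,B]$ is a trap from $s$.

\textup{(b)} If $A,B$ are bounded and $\F_\tau$-measurable, and if almost surely $w\in[A,B]$ on $[\tau,\tau+T]$, then $[A,B]$ is a trap from $\tau+T$.
\end{lem}

\begin{proof}
Take $f(y)=(y-B)^+-(A-y)^+$.

For (a) we use \eqref{exchange}. The integrand on the right is $e^{-\gamma t}\pi_t(f(w_t)-f(z_t))$, which is nonpositive by \eqref{pi}. So the integrands on both sides vanish a.e. The left one gives $f(w_t)=0$ for all $t\ge s$. The right one then gives $\pi_tf(z_t)=0$ a.e., which is the claim.

For (b) we use \eqref{key}. For $t\ge\tau+T$ we have $\hat z_t=z_t$, and the integrand on the right is nonpositive as before. For $t<\tau+T$ we have $f(w_t)=0$, so the integrand has the sign of $-\pi_tf(\hat z_t)$. If $f(\hat z_t)>0$, then $\hat z_t>B\ge w_\tau$. By \eqref{between}, $z_t\ge\hat z_t>B\ge w_t$, and thus $\pi_t\ge0$. In the same way, $f(\hat z_t)<0$ implies $\pi_t\le0$. The integrand is therefore nonpositive for all $t\ge\tau$, and we conclude as in (a).
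\end{proof}

The next lemma is the Harnack inequality. It says that $w$ approaches the ends of a trap at most exponentially fast, in every scenario. Set
\begin{equation}\label{constants}
\Lambda=\lambda L\int_0^Te^{-\gamma a}da\le\lambda LT,\qquad\theta=1-e^{-\Lambda T},\qquad\psi(t)=e^{-\delta t}\,\theta^{\lfloor t/T\rfloor}.
\end{equation}

\begin{lem}\label{lem:harnack}
If $[A,B]$ is a trap from $\tau_0$, then
\[
-\Lambda(w_t-A)\le\dot w_t\le\Lambda(B-w_t)\qquad\text{a.e. on }t\ge\tau_0 .
\]
\end{lem}

\begin{proof}
Exchanging $Z$ and $Z'$ turns one inequality into the other, so we prove the first. By Fubini's theorem, for almost every $\tau\ge\tau_0$ the path $w$ is almost surely differentiable at $\tau$, with the $\F_\tau$-measurable derivative $\dot w_\tau=e^{\delta\tau}(X_\tau-X'_\tau)$. Fix such a $\tau$ and $\epsilon>0$. We apply \eqref{key} with
\[
G=\{\dot w_\tau<-\Lambda(w_\tau-A)\}\in\F_\tau,\qquad f(y)=-\mathbf 1_G\min\big(\epsilon,(w_\tau-y)^+\big).
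\]

We first bound $g_t=\pi_t(f(w_t)-f(\hat z_t))$ from above. It vanishes outside $G$, and it is nonpositive for $t\ge\tau+T$. On $G$ and for $t<\tau+T$, there are two cases in which it can be nonzero.
\begin{itemize}
\item If $f(w_t)>f(\hat z_t)$, then $\hat z_t<w_t$ and $\hat z_t<w_\tau$. By \eqref{between}, $z_t\le\hat z_t<w_t$. Hence $\pi_t\le0$ and $g_t\le0$.
\item If $f(w_t)<f(\hat z_t)$, then $w_t<w_\tau$. By \eqref{pibound}, $g_t\le\epsilon L(w_t-A)\le\epsilon L(w_\tau-A)$.
\end{itemize}
Therefore \eqref{key} gives
\begin{equation}\label{level}
\E\Big[\frac1\epsilon\int_\tau^\infty e^{-\gamma(t-\tau)}\Big|\frac d{dt}f(w_t)\Big|^2dt\Big]\le\Lambda\,\E\big[\mathbf 1_G(w_\tau-A)\big].
\end{equation}

On $G$ we have $\dot w_\tau<0$. For $\epsilon$ small, depending on $\omega$, there is thus a first $h_\epsilon>0$ such that $w_{\tau+h_\epsilon}=w_\tau-\epsilon$, and $\epsilon/h_\epsilon\to|\dot w_\tau|$ as $\epsilon\to0$. On $[\tau,\tau+h_\epsilon]$ the function $f(w_t)$ goes from $0$ to $-\epsilon$. By the Cauchy--Schwarz inequality, the quantity in brackets on the left of \eqref{level} is at least $e^{-\gamma h_\epsilon}\epsilon/h_\epsilon$. Fatou's lemma gives
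\[
\E\big[\mathbf 1_G|\dot w_\tau|\big]\le\Lambda\,\E\big[\mathbf 1_G(w_\tau-A)\big].
\]
By the definition of $G$, this forces $\mathbb P(G)=0$.
\end{proof}

We can now prove the main result. The distance between two initial fleets at date $0$ is the largest difference between their capacities in an age bracket,
\[
d=\sup_{0\le a\le b\le T}\Big|\int_a^be^{-\delta u}(X_{-u}-X'_{-u})\,du\Big| .
\]
We denote by $K_t(a)=e^{-\delta t}(I_t-I_{t-a}\vee D_t)$ the capacity in service of age at most $a$.

\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H3)}, let $r>0$ and $\delta\ge0$ be arbitrary, and let $\Lambda,\psi$ be given by \eqref{constants}.
\begin{itemize}
\item[(i)] Two equilibria starting at date $0$ from fleets at distance $d$ satisfy
\begin{equation}\label{main}
|p_t-p'_t|\le L\,d\,\psi(t),\qquad|X_t-X'_t|\le\Lambda\,d\,\psi(t)\qquad\text{a.e. on }t\ge0 .
\end{equation}
In particular, the initial fleet determines the equilibrium price and installation rate.
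\item[(ii)] If, in addition, $P_t$ is strictly decreasing and $\kappa_t(0)>0$ a.e., then
\[
|Q_t-Q'_t|\le d\,\psi(t),\qquad\sup_{0\le a\le T}|K_t(a)-K'_t(a)|\le d\,\psi(t)\qquad\text{a.e. on }t\ge0 .
\]
\item[(iii)] If each of two equilibria is eternal or starts no later than $s$, from any fleet, then \eqref{main} holds a.e. on $t\ge s+T$ with $2\bar xT\,\psi(t-s-T)$ in place of $d\,\psi(t)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $[A,B]$ be a trap from $\tau$. By Lemma \ref{lem:harnack}, the functions $e^{\Lambda t}(w_t-A)$ and $e^{\Lambda t}(B-w_t)$ are nondecreasing for $t\ge\tau$. Hence, on $[\tau,\tau+T]$, $w$ stays in
\[
\big[A+e^{-\Lambda T}(w_\tau-A),\ B-e^{-\Lambda T}(B-w_\tau)\big].
\]
This interval is $\F_\tau$-measurable and has length $\theta(B-A)$. By Lemma \ref{lem:max}(b), it is a trap from $\tau+T$.

(i) The range of $w=I-I'$ on $[-T,0]$ is an interval $[A_0,B_0]$ of length $d$. It is a trap from $0$ by Lemma \ref{lem:max}(a). Iterating the previous step, we find for each $n\ge0$ a trap $[A_n,B_n]$ from $nT$, of length $d\theta^n$, which contains $w_t$ for all $t\ge(n-1)T$. By \eqref{pibound} and Lemma \ref{lem:harnack}, we have $|\pi_t|\le Ld\theta^n$ and $|\dot w_t|\le\Lambda d\theta^n$ a.e. on $t\ge nT$. Multiplying by $e^{-\delta t}$ gives \eqref{main}.

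(ii) Now $\pi_t=0$ implies $z_t=w_t$. So $z_t\in[A_n,B_n]$ a.e. on $t\ge nT$, which gives the bound on $Q-Q'$.

For $t\ge nT$, replace $D_t$ by $D_t\vee(D'_t+A_n)$. The result is a plan, because $D'_t+A_n\le R'_t+A_n\le R_t$. It has the same revenue and installations as $Z$, and $\Gamma_t$ decreases by at least $\kappa_t(0)(D'_t+A_n-D_t)^+$. Since $Z$ is optimal, $D_t-D'_t\ge A_n$ a.e. on $t\ge nT$. In the same way $D_t-D'_t\le B_n$. Thus $w_t$ and $I_{t-a}\vee D_t-I'_{t-a}\vee D'_t$ both lie in $[A_n,B_n]$ for every $a\in[0,T]$, which gives the bound on $K_t(a)-K'_t(a)$.

(iii) On $[s,s+T]$ we have $|w_t|\le M:=\bar xTe^{\delta(s+T)}$. By Lemma \ref{lem:max}(b), $[-M,M]$ is a trap from $s+T$, and we iterate as in (i).
\end{proof}

\begin{rem}
The bounds involve neither the law of the shocks nor the costs $c$ and $\kappa$, and $\theta\le1-e^{-\lambda LT^2}$ for all $r$. We do not claim that $\theta$ is optimal. It is close to $1$ when the friction $1/\lambda$ is small, and the factor $e^{-\delta t}$ is then the useful one.
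\end{rem}

\subsection{Stationary state}
We say that the data are \emph{invariant under the shift $h$} if there is an invertible, bimeasurable and measure-preserving map $S_h$ of the probability space such that, for all $t$,
\[
S_h^{-1}\F_t=\F_{t+h},\qquad(P,C,c,\kappa)_{t+h}=(P,C,c,\kappa)_t\circ S_h .
\]
They are \emph{stationary} if this holds for all $h$, with $(S_h)_{h\in\R}$ a measurable flow.

\begin{thm}\label{thm:stat}
Assume \textup{(H1)--(H3)}. There is an eternal equilibrium, and its installation rate and price $(X^*,p^*)$ are unique. Every equilibrium starting at date $0$ satisfies
\begin{equation}\label{attract}
|p_t-p^*_t|\le2L\bar xT\,\psi(t-T),\qquad|X_t-X^*_t|\le2\Lambda\bar xT\,\psi(t-T)\qquad\text{a.e. on }t\ge T .
\end{equation}
If the data are invariant under the shift $h$, then $(X^*,p^*)_{t+h}=(X^*,p^*)_t\circ S_h$ a.e. If they are stationary and the flow is ergodic, then for every equilibrium starting at $0$ and every continuous function $g$,
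\[
\lim_{t\to\infty}\frac1t\int_0^tg(X_u,p_u)\,du=\E\int_0^1g(X^*_u,p^*_u)\,du\qquad\text{almost surely.}
\]
\end{thm}

\begin{proof}
Uniqueness and \eqref{attract} follow from Theorem \ref{thm:main}(iii).

For existence, let $Z^n$ be an equilibrium starting at $-n$ with an empty fleet. By Theorem \ref{thm:main}(iii), $(X^n,p^n)$ converges to some $(X^*,p^*)$, geometrically fast in $L^\infty([\tau,\infty)\times\Omega)$ for each $\tau$. Set $Q^*=\liminf Q^n$ and $K^*=\liminf K^n$. The continuity of $P_t$ gives $p^*_t=P_t(Q^*_t)$.

Fix $\tau$ and count all ranks from $\tau$. Then $I^n\to I^*$ and $Z^*=\limsup Z^n$, so $Z^*$ satisfies \eqref{constraints}. Its $\tau$-cohort $Y^*$ is the upper limit of the $\tau$-cohorts $Y^n$ of $Z^n$. We must show that $Y^*$ is optimal for $p^*$. For a plan $Y$ starting at $\tau$ with an empty fleet, let
\[
\mathcal D(Y)=\sup J_\tau(\cdot\,;p^*)-J_\tau(Y;p^*)\ge0,
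\]
where the supremum is over such plans. By Lemma \ref{lem:cohort}, $Y^n$ is optimal for $p^n$. Hence $\mathcal D(Y^n)$ is at most a constant times the uniform norm of $p^n-p^*$ on $[\tau,\infty)$, and it is summable in $n$.

Inequality \eqref{gain}, with $f(y)=y^+$, $\epsilon=1$ and both prices equal to $p^*$, reads
\[
\mathcal D(Y\vee Y')+\mathcal D(Y\wedge Y')\le\mathcal D(Y)+\mathcal D(Y').
\]
It follows that $\mathcal D(\max_{n\le j\le N}Y^j)\le\sum_{j\ge n}\mathcal D(Y^j)$. The installation rate of this maximum coincides a.e. with one of the $X^j$, $j\ge n$, so it is uniformly close to $X^*$ when $n$ is large. Letting $N\to\infty$ and then $n\to\infty$, dominated convergence gives $\mathcal D(Y^*)=0$. Thus $Z^*$ is an eternal equilibrium.

If the data are invariant under the shift $h$, then $(X^*,Q^*,K^*)_{t-h}\circ S_h$ is again an eternal equilibrium. Indeed, the shift multiplies ranks by $e^{\delta h}$ and rewards by $e^{-rh}$. Uniqueness gives the invariance of $(X^*,p^*)$. The last claim follows from \eqref{attract} and Birkhoff's theorem, applied to $\int_0^1g(X^*_u,p^*_u)du$.
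\end{proof}

\textbf{The case without shocks.}
Suppose that the filtration is trivial and that the data do not depend on time. Then $(X^*,p^*)$ is constant, and by \eqref{attract} all replacement waves in prices and installations die out exponentially.

Suppose also that $\kappa\ge0$ and that $c+\kappa$ is strictly increasing. At the price $p^*$, a unit of age $a$ earns at most $(p^*-c(a)-\kappa(a))^+$. This is achieved by running it up to the age $a^*=\sup\{a\le T: c(a)+\kappa(a)<p^*\}$, with $\sup\emptyset=0$, and closing it then. Hence the stationary state solves
\[
\begin{cases}
u^*=\int_0^Te^{-\rho a}\big(p^*-c(a)-\kappa(a)\big)^+da,\\[2pt]
X^*=\operatorname{argmax}_{0\le x\le\bar x}\big(xu^*-C(x)\big),\\[2pt]
p^*=P\big(X^*\int_0^{a^*}e^{-\delta a}da\big),
\end{cases}
\]
which is the counterpart of the stationary system of \cite[Section 2.2]{ABBC}.

\subsection{Subsidies to control the long-run equilibrium}
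Let a central planner pay a constant subsidy $\sigma\in\R$ per unit installed. This replaces $C_t(x)$ by $C_t(x)-\sigma x$ and leaves the constants \eqref{constants} unchanged. For stationary data, $\E X^*_t$ is equal for almost every $t$ to a constant, which we denote by $\chi(\sigma)$.

\begin{prop}\label{prop:sub}
Assume \textup{(H1)--(H3)}. Let $Z,Z'$ be equilibria starting at $0$ from the same fleet, with subsidies $\sigma\ge\sigma'$. Then almost surely $I_t\ge I'_t$ for all $t$. If the data are stationary, $\chi$ is continuous and nondecreasing, and maps $\R$ onto $[0,\bar x]$.
\end{prop}

\begin{proof}
When the subsidies differ, the proof of Lemma \ref{lem:exchange} adds to the right side of \eqref{exchange} the term
\[
(\sigma-\sigma')\,\E\int_0^\infty e^{-\rho t}\frac d{dt}f(w_t)\,dt=\rho(\sigma-\sigma')\,\E\int_0^\infty e^{-\rho t}f(w_t)\,dt .
\]
The original right side is nonpositive by \eqref{pi}. Taking $f(y)=y\wedge0$, we obtain $w\ge0$.

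Let the data be stationary. We have $\int_0^te^{\delta u}\E(X_u-X'_u)du\ge0$ for all $t$, and $\E(X_u-X'_u)$ tends to $\chi(\sigma)-\chi(\sigma')$ by \eqref{attract}. So $\chi$ is nondecreasing.

Taking $f(y)=y$ and using the Cauchy--Schwarz inequality, we obtain
\[
\E\int_0^\infty e^{-rt}|X_t-X'_t|^2dt\le\frac{\lambda^2(\sigma-\sigma')^2}r .
\]
Hence $\E\int_t^{t+1}X_udu$ is continuous in $\sigma$. By \eqref{attract} it converges to $\chi(\sigma)$ uniformly in $\sigma$ as $t\to\infty$, so $\chi$ is continuous.

If $\sigma$ exceeds the Lipschitz constant of $C$, raising $X$ to $\bar x$ while keeping $Q$ and $K$ fixed is feasible and does not increase $\Gamma$. It increases the reward unless $X=\bar x$ a.e., so $\chi(\sigma)=\bar x$. Finally, from an empty fleet the reward is at most $(M+\sigma)\E\int_0^\infty e^{-rt}X_tdt$, for a constant $M$ independent of $\sigma$. Building nothing earns zero, so $\chi(\sigma)=0$ for $\sigma<-M$.
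\end{proof}

\section{Capacity development with an age-dependent failure rate}\label{sec:sharp}

So far, costs could depend on age in any nondecreasing way, but the failure rate was constant. We show here that this restriction is necessary.

Let $\phi(a)$ be the fraction of plants which have not failed by age $a$. We assume that $\phi$ is continuous and nonincreasing on $[0,T]$ and positive on $[0,T)$, with $\phi(0)=1$. We extend it by zero outside $[0,T]$. We take deterministic data with $c=\kappa=0$ and $P>0$, so that every surviving plant runs. Given an initial fleet, the equilibrium conditions for $t\ge0$ are
\begin{equation}\label{general}
\begin{cases}
K_t=\int_0^T\phi(a)X_{t-a}\,da,\\[2pt]
u_t=\int_0^Te^{-ra}\phi(a)P_{t+a}(K_{t+a})\,da,\\[2pt]
X_t=\operatorname{argmax}_{0\le x\le\bar x}\big(xu_t-C_t(x)\big).
\end{cases}
\end{equation}
Here $u_t$ is the value of a new unit. For $\phi(a)=e^{-\delta a}$ on $[0,T]$, Fubini's theorem shows that a solution of \eqref{general} is an equilibrium in the sense of Section \ref{sec:model}.

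\subsection{Periodic equilibria}
We look for data under which investment reacts strongly near certain dates $a_j$, and the price reacts strongly near certain dates $b_i$. A \emph{configuration} consists of dates $a_0<\dots<a_n$ and $b_1<\dots<b_n$ such that, with $h=a_n-a_0$,
\begin{equation}\label{config}
h>T,\qquad a_1<b_1,\qquad b_n<a_1+h,\qquad a_{n-1}+T<b_1+h,\qquad b_i-a_j\notin\{0,T\}.
\end{equation}
Let $\phi_{ij}=\phi(b_i-a_j)$, for $1\le i\le n$ and $0\le j\le n$. Let $\Delta_0$ and $\Delta_n$ be the determinants obtained from this matrix by deleting the column $j=0$ and the column $j=n$, respectively. If $\Delta_0\neq0$, we call $g=|\Delta_n/\Delta_0|$ the \emph{gain}. If a unit of excess investment at $a_0$ is offset at all the dates $b_i$ by investments at $a_1,\dots,a_n$, then by Cramer's rule $g$ is the size of the correction made at $a_n$.

\begin{lem}\label{lem:periodic}
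Suppose that some configuration has a gain $g\in(1,e^{rT})$. Then there are continuous $h$-periodic data satisfying \textup{(H1)} and \textup{(H2)}, with $P>0$, for which \eqref{general} has a continuum of $2h$-periodic solutions with distinct capacities $K$.
\end{lem}

\begin{proof}
Let $\Phi_y$ be the matrix $(\phi_{ij})_{1\le i,j\le n}$ with $y\,\phi_{i0}$ added to its last column. There is a sign $\varsigma=\pm1$ such that $\det\Phi_{\varsigma y}=\Delta_0(1-gy)$ for all $y$. Set $\beta=e^{-rh}<e^{-rT}$. Then
\[
\det\big(\Phi_{\varsigma\beta}^\top\Phi_\varsigma\big)=\Delta_0^2(1-g\beta)(1-g)<0 .
\]
So this product has a negative eigenvalue $-\mu$, with a real eigenvector $\mathsf x\neq0$. The vector $\mathsf k=\Phi_\varsigma\mathsf x$ is nonzero. Define the measures
\[
\xi=\sum_{l\in\mathbb Z}\sum_{j=1}^n\varsigma^l\,\mathsf x_j\,\delta_{a_j+lh},\qquad\zeta=-\sum_{l\in\mathbb Z}\sum_{i=1}^n\varsigma^le^{rb_i}\,\mathsf k_i\,\delta_{b_i+lh},
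\]
where $\delta_t$ is the Dirac mass at $t$, and the operators
\[
\mathcal K\xi(t)=\int\phi(t-u)\,\xi(du),\qquad\mathcal U\zeta(t)=\int e^{-r(u-t)}\phi(u-t)\,\zeta(du).
\]
By \eqref{config}, every date $a_j+lh$ other than $a_0,\dots,a_n$ lies outside $[b_1-T,b_n]$. Therefore, for $1\le i,j\le n$,
\[
\mathcal K\xi(b_i)=(\Phi_\varsigma\mathsf x)_i=\mathsf k_i,\qquad\mathcal U\zeta(a_j)=-e^{ra_j}\big(\Phi_{\varsigma\beta}^\top\mathsf k\big)_j=\mu e^{ra_j}\mathsf x_j .
\]
Thus $\mathcal U\zeta$ is nonzero on the support of $\xi$, with the sign of $\xi$. Likewise $\mathcal K\xi$ is nonzero on the support of $\zeta$, with the sign opposite to that of $\zeta$. The function $\phi$ is continuous at all the differences of dates involved. So these two properties persist when each Dirac mass is replaced by a sufficiently narrow smooth nonnegative bump of mass one. From now on $\xi$ and $\zeta$ denote the smoothed functions.

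For small $\eta>0$, the contraction principle gives a solution of
\[
x=\xi+\eta\,\mathcal U\pi,\qquad\pi=\zeta-\eta\,\mathcal Kx
\]
among the continuous functions satisfying $y(t+h)=\varsigma y(t)$. This solution tends uniformly to $(\xi,\zeta)$ as $\eta\to0$. Set $k=\mathcal Kx$ and $v=\mathcal U\pi$. For small $\eta$ we have $k\not\equiv0$, and the functions
\[
\lambda_t=\eta+\frac{\xi_t}{v_t},\qquad m_t=\eta-\frac{\zeta_t}{k_t}
\]
are positive, continuous and $h$-periodic. Here each quotient is taken to be zero outside the support of its numerator. By construction $x_t=\lambda_tv_t$ and $\pi_t=-m_tk_t$.

Finally, take $\bar x=2$, $\bar k=\int_0^T\phi(a)da$, and
\[
P_t(q)=\bar p-m_t(q-\bar k),\qquad C_t(y)=\bar uy+\frac{y^2-2y}{2\lambda_t},\qquad\bar u=\bar p\int_0^Te^{-ra}\phi(a)\,da,
\]
with $\bar p$ so large that $P>0$. These data satisfy (H1) and (H2). For every small $\nu$, the rate $X=1+\nu x$ gives $K=\bar k+\nu k$, the price $\bar p+\nu\pi$, and the value $u_t=\bar u+\nu v_t=C'_t(X_t)$. It therefore solves \eqref{general}.
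\end{proof}

\subsection{The survival curves for which equilibria merge}

\begin{thm}\label{thm:sharp}
Let $\phi$ be continuous and nonincreasing on $[0,T]$ and positive on $[0,T)$, with $\phi(0)=1$. Fix any $r>0$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $\delta\ge0$ such that $\phi(a)=e^{-\delta a}$ on $[0,T]$.
\item[(ii)] For all $\bar x,L,\lambda$ and all deterministic data satisfying \textup{(H1)} and \textup{(H2)} with $P>0$, any two solutions of \eqref{general} satisfy $K_t-K'_t\to0$ as $t\to\infty$.
\end{itemize}
If \textup{(i)} fails, there are periodic data with a continuum of periodic equilibria.
\end{thm}

\begin{proof}
Theorem \ref{thm:main}(i) shows that (i) implies (ii). Assume that (i) fails. By Lemma \ref{lem:periodic}, it suffices to find a configuration with a gain in $(1,e^{rT})$.

\smallskip
\textbf{Case $\phi(T)>0$.}
There is $b\in(0,T)$ such that $q(a)=\phi(b-a)/\phi(-a)$ is not constant on $(b-T,0)$. Otherwise, by continuity, $\phi(u+b)=\phi(u)\phi(b)$ whenever $u,b\ge0$ and $u+b\le T$, and $\phi$ would be exponential.

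Take $n=3$, $b_1=0$ and $b_2=b$. For $b-T<a_0<a_1<a_2<0$, set
\[
b_3=T+\tfrac12(a_1+a_2),\qquad a_3=b_3-\tfrac14\min(a_1-a_0,\,a_2-a_1).
\]
Then $b_2<a_1+T<a_3<b_3<a_2+T$, and \eqref{config} holds. The entries $\phi_{13},\phi_{23},\phi_{30},\phi_{31}$ vanish, and the others lie in $[\phi(T),1]$. If $q(a_1)\ne q(a_2)$, we find
\[
g=\frac{\phi_{10}\,\phi_{32}}{\phi_{12}\,\phi_{33}}\cdot\frac{|q(a_1)-q(a_0)|}{|q(a_2)-q(a_1)|},
\]
and the first factor lies between $\phi(T)^2$ and $\phi(T)^{-2}$.

Choose $a_0<a_2$ with $q(a_0)\ne q(a_2)$. By the intermediate value theorem, there is $a_1$ between them with $q(a_1)$ different from $q(a_2)$, but so close to it that $g>1$. Now let $a_0$ increase to $a_1$. The gain varies continuously and tends to $0$, so it takes a value in $(1,e^{rT})$.

\smallskip
\textbf{Case $\phi(T)=0$.}
Take $n=4$, and consider the configurations such that
\begin{gather*}
a_1<a_2<b_1<a_3<b_2<a_1+T<b_3<a_2+T,\\
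b_1<a_0+T<b_2,\qquad a_2+T<a_4<b_4<a_3+T .
\end{gather*}
These inequalities imply the last condition in \eqref{config}, so such configurations form a convex set. Any dates satisfying the first line can be completed into one: choose $a_0$ in $(b_1-T,b_2-T)$, and then $a_4$ and $b_4$ close to $a_3+T$. On this set the matrix is
\[
\begin{pmatrix}\phi_{10}&\phi_{11}&\phi_{12}&0&0\\0&\phi_{21}&\phi_{22}&\phi_{23}&0\\0&0&\phi_{32}&\phi_{33}&0\\0&0&0&\phi_{43}&\phi_{44}\end{pmatrix},
\]
where the entries written $\phi_{ij}$ are positive and continuous. Hence
\[
\Delta_4=\phi_{10}\phi_{21}\phi_{32}\phi_{43}>0,\qquad\Delta_0=\phi_{44}\big[(\phi_{11}\phi_{22}-\phi_{12}\phi_{21})\phi_{33}-\phi_{11}\phi_{23}\phi_{32}\big].
\]

As $b_1$ and $b_2$ tend to $a_3$, the term in parentheses tends to $0$, and the bracket becomes negative. As $b_2\to a_1+T$ and $b_3\to a_2+T$, the entries $\phi_{21}$ and $\phi_{32}$ tend to $0$, and the bracket becomes positive. Starting from a configuration of the second kind and letting $b_4\to a_3+T$, we get $\phi_{43}\to0$ and so $\Delta_0/\Delta_4\to+\infty$.

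The continuous function $\Delta_0/\Delta_4$ therefore takes every positive value on this convex set. In particular, some configuration has a gain in $(1,e^{rT})$.
\end{proof}

\end{document}
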